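# Spaces in Which Generic Existence of Solutions Implies Generic Well-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the completely regular spaces $X$ in which, for every proper lower semicontinuous function bounded from below, generic attainment of the infimum by the bounded continuous perturbations implies their generic well-posedness. This class is, in ZFC, strictly larger than the class of game determined spaces, for which Kenderov and Revalski proved the implication. For game determined spaces we strengthen their conclusion: even without generic attainment, the perturbations that give solvable but ill-posed problems form a σ-cone supported, hence σ-porous, set. A form of this statement that is uniform in the objective function characterizes the game determined spaces. Finally, these perturbations form a Haar null set for every objective function exactly when $X$ is a Lindelöf $p$-space.

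**Key words:** Variational principle • Well-posed problem • Topological game • Čech complete space • σ-cone supported set • Haar null set

**Mathematics Subject Classifications (2020):** Primary: 49K40; Secondary: 49J27, 54E52, 91A44

## 1 Introduction

Let $X$ be a nonempty completely regular Hausdorff space. We write $L(X)$ for the set of proper lower semicontinuous functions $f:X\to\mathbb R\cup\{+\infty\}$ that are bounded from below, and $C(X)$ for the Banach space of bounded continuous functions with the sup-norm. A function $h\in L(X)$ is *well posed* if each of its minimizing nets has a cluster point. For $f\in L(X)$ put

$$E(f)=\{g\in C(X): f+g\text{ attains its infimum}\},$$
$$W(f)=\{g\in C(X): f+g\text{ is well posed}\}.$$

Then $W(f)\subset E(f)$. The set $E(f)$ is always dense [17], which is a topological counterpart of the variational principles in [1, 5, 7]. We study the implication

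$$E(f)\text{ is residual in }C(X)\ \Longrightarrow\ W(f)\text{ is residual in }C(X).\tag{1}$$

Kenderov and Revalski [18] gave a sufficient condition for (1) in terms of the *determination game* $DG(X)$. In this game two players build a sequence $A_1\supset B_1\supset A_2\supset\cdots$ of nonempty subsets of $X$. The player $\Sigma$ chooses the sets $A_n$ freely, and $\Omega$ chooses $B_n$ relatively open in $A_n$. The player $\Omega$ wins if $\bigcap_n\overline{B_n}$ is empty, or if it is compact and each of its neighborhoods contains some $B_n$. The space $X$ is *game determined* if $\Omega$ has a winning strategy. Theorem 20.3 of [18] states that in such a space (1) holds for every $f\in L(X)$.

Our first result, Theorem 3.1, replaces this hypothesis by a necessary and sufficient one. The implication (1) holds for all $f\in L(X)$ if and only if, whenever countably many closed subsets of $X$ are declared open, every closed weakly α-favorable subspace of the new space has a dense Čech complete subspace. Example 3.3 gives a space that is not game determined, although $W(f)$ is residual for all $f$. Example 3.4 shows that the obvious weakening of the hypothesis of [18], namely that $\Sigma$ has no winning strategy, is not sufficient.

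We then determine what the stronger hypothesis of [18] does characterize. By Theorem 4.1, $X$ is game determined if and only if the solvable ill-posed problems form a σ-cone supported subset of $L(X)$, with continuous directions. In a game determined space, therefore, $E(f)\setminus W(f)$ is σ-cone supported for every $f$, whatever the size of $E(f)$. The same holds in each continuously embedded normed space of perturbations that has enough nonnegative bump functions (Corollary 4.2). Theorem 4.3 settles the corresponding question for Haar null sets.

## 2 Preliminary Notions and Results

Functions in $C(X)$ are identified with their continuous extensions to the Čech–Stone compactification $\beta X$. The open ball in $C(X)$ with center $g$ and radius $r$ is $B(g,r)$, and $M(h)$ is the set of minimizers of a function $h$. We shall use the following known results.

**Proposition 2.1 ([17], Lemma 2.1 and Theorem 3.1).** *Let $h\in L(X)$.*

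*(a) If $h(x)<\inf_X h+\varepsilon$, then $x\in M(h+u)$ for some $u\in C(X)$ with $\|u\|_\infty\le\varepsilon$.*

*(b) If, with the moves of $DG(X)$, the player $\Omega$ has a strategy ensuring $\bigcap_n\overline{A_n}\ne\emptyset$, then $E(h)$ is residual.*

**Proposition 2.2 ([14], Proposition 4; see also [18], Proposition 20.8).** *Let $X$ be game determined and let $K$ be a compactification of $X$. With the moves of $DG(K)$, the player $\Omega$ has a strategy ensuring that $\bigcap_n\overline{A_n}^{\,K}$ is contained either in $X$ or in $K\setminus X$.*

For $h\in L(X)$ and $y\in\beta X$ let $\hat h(y)=\sup_U\inf_{U\cap X}h$, where $U$ runs over the neighborhoods of $y$. Then $\hat h$ is a lower semicontinuous extension of $h$ with the same infimum. The operation preserves order, and $\widehat{h+g}=\hat h+g$ for $g\in C(X)$. Each $y$ is the limit of a net $(x_\lambda)\subset X$ with $h(x_\lambda)\to\hat h(y)$.

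**Lemma 2.3.** *A function $h\in L(X)$ attains its infimum if and only if $M(\hat h)\cap X\neq\emptyset$. It is well posed if and only if $M(\hat h)\subset X$.*

*Proof.* The first assertion is clear. Every minimizing net has a cluster point in $\beta X$, and this point lies in $M(\hat h)$ by lower semicontinuity. On the other hand, a point of $M(\hat h)\setminus X$ is the limit of a minimizing net, and such a net has no cluster point in $X$. ■

A *rank* on a compact space $K$ is a map $\rho$ from $K$ onto a well-ordered set such that all sets $\{\rho\le\xi\}$ are open. The sets $\{\rho>\xi\}$ and $\{\rho\ge\xi\}$ are then closed. By the finite intersection property, $\rho$ attains a maximum on every nonempty compact set. Ranks are another way of writing Ribarska's relatively open partitions [22]. The next proof follows the passage from strategies to partitions used by Kenderov and Moors [15].

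**Lemma 2.4.** *Let $K$ be a compactification of a game determined space $X$. There are ranks $\rho_n$ on $K$ such that*

*(i) $\rho_n(y)<\rho_n(z)$ implies $\rho_{n+1}(y)<\rho_{n+1}(z)$;*

*(ii) a set on which every $\rho_n$ is constant lies either in $X$ or in $K\setminus X$.*

*Proof.* Let $\omega$ be the strategy from Proposition 2.2. To each level set $D$ of $\rho_n$ we attach a partial $\omega$-play $(A_1,\dots,B_n)$ with $B_n=D$. We start with a constant $\rho_0$ and the empty play.

Given a level set $D$ of $\rho_n$, define by transfinite recursion $A^\xi=D\setminus\bigcup_{\eta<\xi}B^\eta$. While $A^\xi\ne\emptyset$, let $B^\xi$ be the answer of $\omega$ when the play attached to $D$ is continued by $A^\xi$, and attach this longer play to $B^\xi$. The sets $B^\xi$ partition $D$. Writing $B^\eta=A^\eta\cap O^\eta$ with $O^\eta$ open, we have $\bigcup_{\eta\le\xi}B^\eta=D\cap O$, where $O=\bigcup_{\eta\le\xi}O^\eta$.

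Put $\rho_{n+1}(y)=(\rho_n(y),\xi)$ for $y\in B^\xi$, and order the pairs lexicographically. If $D=\{\rho_n=a\}$, then
$$\{\rho_{n+1}\le(a,\xi)\}=\{\rho_n<a\}\cup(\{\rho_n\le a\}\cap O)$$
is open. So $\rho_{n+1}$ is a rank satisfying (i). A nonempty set on which all $\rho_n$ are constant lies in all moves of one $\omega$-play, which gives (ii). ■

In the *Banach–Mazur game* on a space $Z$, the players β and α alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset\cdots$, with β choosing the sets $U_n$. The *outcome* is $\bigcap_nU_n$. The space is *weakly α-favorable* if α has a strategy forcing a nonempty outcome. Such spaces are Baire spaces. By Oxtoby's theorem [21], a set $S\subset Z$ is residual if and only if α can force the outcome to lie in $S$.

A space is *almost Čech complete* if it has a dense Čech complete subspace. A dense subspace of a locally compact space $G$ is Čech complete exactly when it is a $G_\delta$-set in $G$ (see [8], Sect. 3.9). Hence it is almost Čech complete exactly when it is residual in $G$. We also need the following standard facts.

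**Lemma 2.5.** *Let $Y$ be a dense subspace of a completely regular space $Z$.*

*(a) $Y$ is weakly α-favorable if and only if α, playing in $Z$, can force the outcome to meet $Y$.*

*(b) If $Y$ is also a $G_\delta$-set, then $Y$ is weakly α-favorable (respectively, almost Čech complete) if and only if $Z$ is.*

*Proof.* (a) Transfer moves from $Z$ to $Y$ by taking traces. Transfer them from $Y$ to $Z$ by extending each relatively open set to an open set inside the preceding move.

(b) Write $Y=\bigcap_nO_n$ with $O_n$ open. If α can force a nonempty outcome in $Z$, then applying this strategy to $U_n\cap O_n$ in place of $U_n$ gives a nonempty outcome inside $Y$. Together with (a), this proves the first equivalence. If $C$ is a dense Čech complete subspace of $Z$, then $C\cap Y$ is a $G_\delta$-set in $C$, and it is dense by Baire's theorem. So $Y$ is almost Čech complete. The converse is immediate. ■

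## 3 Generic Well-Posedness: A Necessary and Sufficient Condition

For a countable family $\mathcal F$ of closed subsets of $X$, let $X_{\mathcal F}$ be the set $X$ with the topology generated by the original open sets and the members of $\mathcal F$.

**Theorem 3.1.** *For a completely regular space $X$ the following are equivalent:*

*(a) For every $f\in L(X)$, if $E(f)$ is residual in $C(X)$, then so is $W(f)$.*

*(b) For every countable family $\mathcal F$ of closed subsets of $X$, each nonempty closed weakly α-favorable subspace of $X_{\mathcal F}$ is almost Čech complete.*

We first treat a single function. For $f\in L(X)$, let $X_f$ be the set $\{f<+\infty\}$ with the topology of the graph of $f$ in $X\times\mathbb R$. Since $f$ is lower semicontinuous, the sets $U\cap\{f<r\}$, with $U$ open in $X$ and $r\in\mathbb R$, form a base of $X_f$.

For $f\equiv0$ the next proposition goes back to [3, 16]. Its proof adapts the transfer of strategies used in [4, 16, 18].

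**Proposition 3.2.** *Let $f\in L(X)$. The set $E(f)$ is residual if and only if $X_f$ is weakly α-favorable. The set $W(f)$ is residual if and only if $X_f$ is almost Čech complete.*

*Proof.* Identify $X_f$ with the graph of $f$, and let $G$ be its closure in $\beta X\times\mathbb R$. The space $G$ is locally compact. For $g\in C(X)$ define
$$e_g(y,t)=t+g(y)-\inf_X(f+g),\qquad (y,t)\in G,$$
and let $\Phi(g)=\{e_g=0\}$. The function $e_g$ is continuous and has infimum $0$. Moreover,
$$|e_g-e_{g'}|\le2\|g-g'\|_\infty .\tag{2}$$

The set $G$ contains the graph of $\hat f$ and lies in its epigraph. Hence $\Phi(g)=\{(y,\hat f(y)):y\in M(\hat f+g)\}$, and Lemma 2.3 gives
$$g\in E(f)\iff\Phi(g)\cap X_f\ne\emptyset,\qquad g\in W(f)\iff\Phi(g)\subset X_f.$$
By Lemma 2.5(a) and Oxtoby's theorem, it suffices to prove the following.

*Claim. For any family $\mathcal P$ of subsets of $G$, the set $R=\{g:\Phi(g)\in\mathcal P\}$ is residual if and only if α, playing in $G$, can force the outcome to belong to $\mathcal P$.*

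We use two observations.

(A) *Let $0<r\le\infty$, and let an open set $V\subset G$ meet $\{e_g<r\}$. Then there is $g'$ such that, for all small $r'>0$,*
$$\overline{B(g',r')}\subset B(g,r)\quad\text{and}\quad\{e_{g'}<3r'\}\subset V.$$

Indeed, by density and Proposition 2.1(a), there are $(x,f(x))\in V\cap X_f$ and $a\in B(g,r)$ with $x\in M(f+a)$. Choose $\delta>0$ and an open neighborhood $O$ of $x$ in $\beta X$ such that $|a-a(x)|<\delta$ on $O$ and
$$G\cap\big(O\times(f(x)-2\delta,f(x)+2\delta)\big)\subset V.$$
Take a continuous $u:\beta X\to[0,1]$ with $u(x)=0$ and $u=1$ outside $O$. Choose $\eta\in(0,\delta)$ with $g'=a+\eta u\in B(g,r)$. Then $e_{g'}(y,t)=e_a(y,t)+\eta u(y)$. If this value is less than $\eta$, then $y\in O$ and $0\le t+a(y)-f(x)-a(x)<\delta$. Hence $(y,t)\in V$, which proves (A).

(B) *If $g\in B(g_n,r_n)$ for all $n$ and $r_n\to0$, then $\Phi(g)=\bigcap_n\{e_{g_n}<3r_n\}$.* This follows at once from (2).

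Suppose first that $R\supset\bigcap_nO_n$, with $O_n$ open and dense. Put $g_0=0$ and $r_0=\infty$. At stage $n$ of the game in $G$, the player β chooses $U_n\subset\{e_{g_{n-1}}<r_{n-1}\}$. Apply (A) to $U_n$, $g_{n-1}$ and $r_{n-1}$ to obtain $g'$ and $r'$. Then choose $g_n$ and $0<r_n<\min\{1/n,r'/3\}$ with
$$\overline{B(g_n,r_n)}\subset O_n\cap B(g',r').$$
By (2), $\{e_{g_n}<3r_n\}\subset U_n$. Let α answer with $V_n=\{e_{g_n}<r_n\}$. The balls shrink to a point $g\in R$, and by (B) the outcome is $\Phi(g)\in\mathcal P$.

Conversely, let $s$ be a strategy in $G$ that forces the outcome into $\mathcal P$. We define a strategy for α in $C(X)$ whose moves are balls $B(g_n,r_n)$, again with $r_0=\infty$. Inside the $n$-th move of β choose a ball $B(a_n,\varepsilon_n)$ with $\varepsilon_n<r_{n-1}$. Submit $U_n=\{e_{a_n}<\varepsilon_n\}$ to $s$, and let $V_n$ be the answer. By (A), choose $g_n$ and $0<r_n<1/n$ with
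$$\overline{B(g_n,r_n)}\subset B(a_n,\varepsilon_n),\qquad\{e_{g_n}<3r_n\}\subset V_n.$$
By (2), $U_{n+1}\subset\{e_{g_n}<3r_n\}\subset V_n$, so the moves submitted to $s$ are legal. The balls shrink to a point $g$, and (B) gives $\Phi(g)=\bigcap_nU_n\in\mathcal P$. By Oxtoby's theorem, $R$ is residual. ■

*Proof of Theorem 3.1.* (b)⇒(a). Let $E(f)$ be residual. Then $X_f$ is weakly α-favorable, and in particular it is a Baire space. Let $\mathcal F$ consist of the sets $F_q=\{f\le q\}$, $q\in\mathbb Q$. Remove from $X_f$ the boundaries of all $F_q$, taken in $X_f$. What remains is a dense $G_\delta$-subset $D$ of $X_f$.

The set $\{f<+\infty\}$ is open in $X_{\mathcal F}$, and on it the topology of $X_{\mathcal F}$ is finer than that of $X_f$. Hence $D$ is a $G_\delta$-set in $X_{\mathcal F}$. The two topologies agree on $D$, because each $F_q\cap D$ is relatively open for the topology of $X_f$.

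Let $Y$ be the closure of $D$ in $X_{\mathcal F}$. Then $D$ is a dense $G_\delta$-subspace of both $X_f$ and $Y$. By Lemma 2.5(b), $Y$ is weakly α-favorable, so it is almost Čech complete by (b). By the same lemma, $X_f$ is almost Čech complete. Proposition 3.2 shows that $W(f)$ is residual.

(a)⇒(b). Let $\mathcal F=\{F_n:n\ge1\}$, and let $Y$ be a nonempty closed weakly α-favorable subspace of $X_{\mathcal F}$. The function
$$\varphi=\sum_{n\ge1}3^{-n}\chi_{X\setminus F_n}$$
is lower semicontinuous on $X$. The map $(\epsilon_n)\mapsto\sum_n3^{-n}\epsilon_n$ embeds $\{0,1\}^{\mathbb N}$ in $\mathbb R$. So a topology makes $\varphi$ continuous exactly when it makes every $F_n$ clopen. Thus $X_\varphi=X_{\mathcal F}$.

Define
$$f(x)=\sup_U\ \inf_{U\cap Y}\varphi,$$
where $U$ runs over the neighborhoods of $x$ in $X$ and $\inf\emptyset=+\infty$. Then $f\in L(X)$, $f\ge\varphi$, and $f=\varphi$ on $Y$. In particular, $X_f$ and $X_{\mathcal F}$ induce the same topology on $Y$.

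If $f(x)<r$, every neighborhood of $x$ in $X$ contains a point $y\in Y$ with $f(y)=\varphi(y)<r$. This shows that $Y$ is dense in $X_f$. It also shows that a point with $f(x)=\varphi(x)$ lies in the $X_\varphi$-closure of $Y$, hence in $Y$. Therefore
$$Y=\bigcap_{k\ge1}\{x\in X_f:\varphi(x)-f(x)>-1/k\}.$$
This is a $G_\delta$-set in $X_f$, since $\varphi-f$ is lower semicontinuous there.

By Lemma 2.5(b) and Proposition 3.2, $E(f)$ is residual. By (a), so is $W(f)$. The same two results now show that $Y$ is almost Čech complete. ■

The following examples use the spaces of Hattori [10] and the split intervals of Kalenda [13]. The idea of splitting the interval along a special set of reals comes from work on fragmentability [13, 20].

For $\Lambda\subset(0,1)$, let $H_\Lambda$ be $[0,1]$ with the topology generated by the usual one and the sets $[a,1]$, $a\in\Lambda$. Replacing each $a\in\Lambda$ by two adjacent points $a^-<a^+$ gives a compact ordered space $K_\Lambda$. If $a$ is identified with $a^+$, then $K_\Lambda$ is a compactification of $H_\Lambda$ with remainder $\{a^-:a\in\Lambda\}$.

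*For every $\Lambda$ and every $f\in L(H_\Lambda)$, the set $E(f)$ is residual.* Indeed, unless $A_n$ is a singleton, $\Omega$ picks $a_n<b_n$ in $A_n$ and plays $A_n\cap[0,b_n)$. Either a singleton appears, or the decreasing sequence $(b_n)$ converges in $H_\Lambda$. In both cases $\bigcap_n\overline{A_n}\neq\emptyset$, so Proposition 2.1(b) applies.

*Example 3.3.* Let $\Lambda\subset(0,1)$ be an uncountable λ′-set, so that every countable $D\subset\mathbb R$ is a relative $G_\delta$-set in $\Lambda\cup D$. Such sets exist in ZFC (see [19]). We show that *$X=H_\Lambda$ is not game determined, although $W(f)$ is residual for every $f\in L(X)$.*

To check condition (b) of Theorem 3.1, let $Y\subset X_{\mathcal F}$ be as in that condition. The space $X$ is hereditarily separable, since its topology is coarser than the Sorgenfrey topology. Choose a countable dense subset of $Y\cap F$, in the topology of $X$, for each finite intersection $F$ of members of $\mathcal F\cup\{X\}$. Their union $D$ is countable and dense in $Y$.

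There is a Euclidean $G_\delta$-set $Q\supset D$ with $Q\cap\Lambda\subset D$. Remove from $Y\cap Q$ the points of $D$ that are not isolated in $Y$. Since $Y$ is a Baire space, this leaves a dense $G_\delta$-subset $Z$ of $Y$. The set $Z\cap\Lambda$ consists of countably many isolated points. Hence $Z$ is second countable and has a metrizable compactification.

By Lemma 2.5, α can force the outcome in this compactification to meet $Z$. By first shrinking the moves of β, α can also make the outcome a singleton. So $Z$ is residual in the compactification, and $Y$ is almost Čech complete. By Theorem 3.1, every $W(f)$ is residual.

Now let $\rho$ be a rank on $K_\Lambda$. To each $a\in\Lambda$ with $\rho(a^-)\ne\rho(a^+)$ assign rationals $p<a<q$ such that $\rho\le\rho(a^-)$ at all points lying over $(p,a)$, and $\rho\le\rho(a^+)$ at all points lying over $(a,q)$. If $a<b$ receive the same pair, then $\rho(b^\pm)\le\rho(a^+)$ and $\rho(a^\pm)\le\rho(b^-)$. It follows that
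$$\rho(a^-)<\rho(a^+)\quad\text{and}\quad\rho(b^-)>\rho(b^+).$$
So no three points receive the same pair, and $\rho$ separates only countably many pairs $a^\pm$. Since $\Lambda$ is uncountable, no sequence of ranks satisfies Lemma 2.4(ii). Thus $X$ is not game determined.

*Example 3.4.* Let $\Lambda$ be a Bernstein subset of $(0,1)$. It is of the second category and contains no Cantor set. Then *$\Sigma$ has no winning strategy in $DG(H_\Lambda)$, but (1) fails for $f\equiv0$.*

Fix a strategy of $\Sigma$. If it produces a singleton in some play, $\Omega$ wins that play. Otherwise, at each stage $n$ the player $\Omega$ has two answers of diameter less than $1/n$ with disjoint Euclidean closures. The limit points of the resulting plays form a Cantor set, so one of them lies outside $\Lambda$. That point has its Euclidean neighborhoods, and $\Omega$ wins the corresponding play.

If $W(0)$ were residual, Proposition 3.2 would make $\{a^-:a\in\Lambda\}$ a first category subset of $K_\Lambda$. The natural map $K_\Lambda\to[0,1]$ is irreducible, so it takes closed nowhere dense sets to nowhere dense sets. Then $\Lambda$ would be of the first category, a contradiction.

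## 4 The Size of the Set of Solvable Ill-Posed Problems

Let $I(X)$ be the set of all $h\in L(X)$ that attain their infimum but are not well posed. We give $L(X)$ the uniform distance
$$d(h,h')=\inf\{\varepsilon>0:h-\varepsilon\le h'\le h+\varepsilon\}\in[0,\infty].$$

Let $P$ be a linear subspace of $C(X)$. A set $S\subset L(X)$ is *$P$-cone supported* if for each $h\in S$ there are $v\in P$ and $c,r>0$ such that
$$d(h+tv,S)\ge ct\qquad(0<t<r).\tag{3}$$
A countable union of such sets is *σ-$P$-cone supported*. In a normed space, the same definition with the norm distance and arbitrary directions gives the *σ-cone supported* sets of Zajíček [23]. These sets are σ-porous, and hence of the first category.

We call $P$ *admissible* if, for every open $U\subset X$ and every $x\in U$, it contains a function $v\ge0$ with $v(x)>0$ and $v=0$ outside $U$. Examples are $C(X)$ itself and the bounded Lipschitz functions on a metric space. Another is the space of bounded Lipschitz $C^1$ functions on a Banach space that has a bump function of this class.

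**Theorem 4.1.** *Let $X$ be completely regular and let $P\subset C(X)$ be admissible. The following are equivalent:*

*(a) $X$ is game determined.*

*(b) $I(X)$ is σ-$P$-cone supported.*

*(c) There is a $G_\delta$-set $\mathcal G\subset L(X)$, disjoint from $I(X)$, such that $\{g\in C(X):f+g\in\mathcal G\}$ is dense in $C(X)$ for every $f\in L(X)$.*

*Proof.* (a)⇒(b). Take ranks $\rho_n$ on $\beta X$ as in Lemma 2.4. For $h\in L(X)$ put
$$\xi_n(h)=\max_{M(\hat h)}\rho_n,\qquad T_n(h)=M(\hat h)\cap\{\rho_n\ge\xi_n(h)\}.$$
The sets $T_n(h)$ are nonempty and compact, and they decrease by Lemma 2.4(i).

*Step 1. For every $h\in I(X)$ there is an $n$ such that*
$$v(z)<\min_{T_n(h)}v\quad\text{for some }v\in P\text{ and }z\in M(\hat h).\tag{4}$$

All $\rho_n$ are constant on the nonempty compact set $T=\bigcap_nT_n(h)$. So $T$ either misses $X$ or lies in $X$. By Lemma 2.3, $M(\hat h)$ meets both $X$ and $\beta X\setminus X$.

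If $T\cap X=\emptyset$, take $z\in M(\hat h)\cap X$ and an open set $O\ni z$ in $\beta X$ whose closure misses $T$. Choose $v\in P$ with $v(z)<0$ and $v=0$ on $X\setminus O$. Then $v=0$ on $T$.

If $T\subset X$, take $z\in M(\hat h)\setminus X$ and an open set $O\supset T$ in $\beta X$ with $z\notin\overline O$. By compactness, some finite sum $v$ of nonnegative members of $P$ vanishing on $X\setminus O$ is positive on $T$. Also $v(z)=0$.

In both cases the open set $\{v>v(z)\}$ contains $T$, and hence contains some $T_n(h)$. This proves (4).

*Step 2. The decomposition.* Let $S_{n,k}$ consist of those $h\in I(X)$ that satisfy (4) and
$$\hat h>\inf_Xh+2/k\quad\text{on }\{\rho_n>\xi_n(h)\}.\tag{5}$$
The set in (5) is compact and misses $M(\hat h)$, so (5) holds for large $k$. Thus $I(X)=\bigcup_{n,k}S_{n,k}$.

If $h,h'\in S_{n,k}$ and $d(h,h')<1/k$, then $\hat h\le\inf_Xh+2/k$ on $M(\hat h')$. By (5), $\xi_n(h')\le\xi_n(h)$. By symmetry,
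$$\xi_n(h')=\xi_n(h).\tag{6}$$

*Step 3. Each $S_{n,k}$ is $P$-cone supported.* Fix $h\in S_{n,k}$, and take $v$ and $z$ from (4). Put $m=\inf_Xh$ and $N=\{\rho_n\ge\xi_n(h)\}$. Choose $c>0$ with $v(z)+2c<\min_{T_n(h)}v$.

The compact set $C=N\cap\{v\le v(z)+2c\}$ misses $M(\hat h)$. Hence $\hat h\ge m+\delta$ on $C$ for some $\delta>0$. Choose $r>0$ with
$$r(\|v\|_\infty+c)<\min\{1/k,\delta/2\}.$$
Let $0<t<r$, and let $h'\in L(X)$ satisfy $d(h',h+tv)<ct$. Then
$$
\begin{aligned}
\hat h'(z)&<m+tv(z)+ct,\\
\hat h'&\ge m+t(v(z)+2c)-ct=m+tv(z)+ct&&\text{on }N\setminus C,\\
\hat h'&\ge m+\delta-t\|v\|_\infty-ct\ge m+tv(z)+ct&&\text{on }C.
\end{aligned}
$$
So $M(\hat h')$ misses $N$, that is, $\xi_n(h')<\xi_n(h)$. Since $d(h,h')<1/k$, (6) shows that $h'\notin S_{n,k}$. This proves (3).

(b)⇒(c). After normalizing the directions and subdividing, we may write $I(X)=\bigcup_jS_j$, where (3) holds at all points of $S_j$ with $\|v\|_\infty=1$ and with constants $c_j,r_j$ depending only on $j$. Put $\mathcal G_j=L(X)\setminus\overline{S_j}$.

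Let $f\in\overline{S_j}$ and $0<t<r_j$. Choose $h\in S_j$ with $d(f,h)<c_jt$, and let $v$ be its direction. Then $d(f+tv,S_j)>0$, so $f+tv\in\mathcal G_j$. Thus every member of $L(X)$ can be moved into $\mathcal G_j$ by an arbitrarily small continuous perturbation.

For each $f$, the set $\{g:f+g\in\mathcal G_j\}$ is therefore open and dense in $C(X)$. By Baire's theorem, $\mathcal G=\bigcap_j\mathcal G_j$ satisfies (c).

(c)⇒(a). Write $\mathcal G=\bigcap_n\mathcal G_n$ with $\mathcal G_n$ open. Along with the moves $B_n$, the player $\Omega$ will choose bounded functions $h_n\in L(X)$ and radii $0<r_n\le5^{-n}$ such that, for $n\ge1$,

(i) $B_n\subset M(h_n)$;

(ii) the closed $d$-ball of radius $r_n$ about $h_n$ lies in $\mathcal G_n$ and in the closed ball of radius $r_{n-1}$ about $h_{n-1}$.

Start with $B_0=X$, $h_0=0$ and $r_0=1$. Given $A_n\subset B_{n-1}$, put $\varepsilon=r_{n-1}/5$ and
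$$f=h_{n-1}+2\varepsilon\chi_{X\setminus\overline{A_n}}\in L(X).$$
Since $M(h_{n-1})$ is closed, $f$ equals the constant $\mu=\inf_Xh_{n-1}$ on $\overline{A_n}$. Elsewhere $f\ge\mu+2\varepsilon$. By (c), there is $g\in C(X)$ with $\|g\|_\infty<\varepsilon$ and $f+g\in\mathcal G_n$. Then
$$m:=\inf_X(f+g)=\mu+\inf_{A_n}g.$$
Choose $r_n\in(0,\varepsilon)$ so that the closed ball of radius $2r_n$ about $f+g$ lies in $\mathcal G_n$, and put
$$h_n=\max\{f+g,\ m+r_n\},\qquad B_n=\{x\in A_n:\mu+g(x)<m+r_n\}.$$
The set $B_n$ is nonempty and relatively open in $A_n$, and (i) holds. Condition (ii) follows from $d(h_n,f+g)\le r_n$ and $d(h_n,h_{n-1})+r_n<5\varepsilon$.

In any resulting play, $(h_n)$ converges uniformly to some $h\in\mathcal G$ with $d(h,h_n)\le r_n$. By (i),
$$h\le\inf_Xh+2r_n\quad\text{on }\overline{B_n}.\tag{7}$$
Suppose that $T=\bigcap_n\overline{B_n}$ is nonempty. By (7), $T\subset M(h)$. Since $h\notin I(X)$, the function $h$ is well posed. Hence $M(h)$ and its closed subset $T$ are compact.

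If an open set $U\supset T$ contained no $B_n$, we could pick $x_n\in B_n\setminus U$. By (7) this sequence would be minimizing, and it would have a cluster point in $T\setminus U$, which is impossible. So $\Omega$ wins the play. ■

**Corollary 4.2.** *Let $X$ be game determined. Let $P\subset C(X)$ be admissible and carry a norm for which the inclusion into $C(X)$ is continuous. Then for every $f\in L(X)$ the set $P\cap(E(f)\setminus W(f))$ is σ-cone supported in $P$. In particular, if $P\setminus E(f)$ is of the first category (respectively, σ-porous) in $P$, then so is $P\setminus W(f)$.*

*Proof.* The map $g\mapsto f+g$ from $P$ to $L(X)$ is Lipschitz and commutes with translations by elements of $P$. So the preimage of a $P$-cone supported set is cone supported. Apply Theorem 4.1(b). ■

The case $P=C(X)$ of the assertion on first category sets is Theorem 20.3 of [18].

We turn to smallness in the sense of measure [2, 12]. A subset of $C(X)$ is *Haar null* if it lies in a Borel set all of whose translates are null for one compactly supported Borel probability measure. The space $X$ is a *Lindelöf $p$-space* if it admits a perfect map onto a separable metrizable space.

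**Theorem 4.3.** *For a completely regular space $X$ the following are equivalent:*

*(a) $X$ is a Lindelöf $p$-space.*

*(b) $E(f)\setminus W(f)$ is Haar null for every $f\in L(X)$.*

*(c) There is a compact set $Q\subset C(X)$ no translate of which is contained in $E(0)\setminus W(0)$.*

*Proof.* A continuous surjection $X\to Y$ is perfect exactly when its extension from $\beta X$ to a compactification of $Y$ maps $\beta X\setminus X$ outside $Y$ ([8], Sect. 3.7). Since separable metrizable spaces embed in $[0,1]^{\mathbb N}$, condition (a) is equivalent to the following:

(a′) There is a sequence $(v_n)\subset C(X)$ such that any $x\in X$ and $y\in\beta X\setminus X$ satisfy $v_n(x)\ne v_n(y)$ for some $n$.

(a′)⇒(b). We use the standard Fubini argument for concave functions. Assume $\|v_n\|_\infty\le1$. Let $\nu$ be the image of the product Lebesgue measure on $[0,1]^{\mathbb N}$ under the continuous map $(t_n)\mapsto\sum_n2^{-n}t_nv_n$.

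The function $m(g)=\inf_X(f+g)$ is concave and continuous. Let $N_n$ be the Borel set of those $g$ for which $t\mapsto m(g+tv_n)$ is not differentiable at $0$. Each line parallel to $v_n$ meets $N_n$ in a countable set. By Fubini's theorem, all translates of $\bigcup_nN_n$ are $\nu$-null.

If $g\in E(f)\setminus W(f)$, then $M(\hat f+g)$ contains points $x\in X$ and $y\notin X$. Both $v_n(x)$ and $v_n(y)$ are supergradients of $t\mapsto m(g+tv_n)$ at $0$. They differ for some $n$, so $g\in N_n$.

(b)⇒(c). Take for $Q$ the support of a measure witnessing (b) for $f\equiv0$.

(c)⇒(a′). Suppose that (a′) fails, and let $Q\subset C(X)$ be nonempty and compact. Using a dense sequence in $Q$, we find $x\in X$ and $y\in\beta X\setminus X$ with $v(x)=v(y)$ for all $v\in Q$. Since $Q$ is compact, the function
$$g(z)=\max_{v\in Q}|v(z)-v(x)|$$
is continuous on $\beta X$. For every $v\in Q$ we have $g+v\ge v(x)$, with equality at both $x$ and $y$. By Lemma 2.3, $g+Q\subset E(0)\setminus W(0)$. So (c) fails. ■

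## 5 Concluding Remarks

The three theorems describe three strictly increasing classes of spaces:

1. the Lindelöf $p$-spaces, in which solvable ill-posed problems are negligible in measure;
2. the game determined spaces, in which they are negligible in category, uniformly in the objective function;
3. the spaces of Theorem 3.1, in which (1) holds for each objective function.

The first class lies in the second because all $p$-spaces are game determined [14]. An uncountable discrete space separates the first two classes, and Example 3.3 separates the last two. That example also shows that uniformity is needed in Theorem 4.1(c): it is not enough that $E(f)\setminus W(f)$ be of the first category for each $f$ separately. We do not know whether $\Sigma$ can have a winning strategy in $DG(X)$ for a space of the third class.

In Corollary 4.2, admissibility cannot be replaced by the requirement that $P$ generate the topology of $X$. Let $X$ consist of the Radon probability measures on $[0,1]^{\omega_1}$ that are not Dirac measures, with the weak* topology. This space is locally compact, hence game determined. Let $P$ consist of the functions $\mu\mapsto\int\varphi\,d\mu$ with $\varphi$ continuous. The cube has no $G_\delta$-points, so each $\varphi$ has two distinct minimizers $a$ and $b$. The measures $(1-1/n)\delta_a+(1/n)\delta_b$, $n\ge2$, are minimizers in $X$ with no cluster point in $X$. Thus $P\subset E(0)\setminus W(0)$.

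Porosity estimates for ill-posed problems were obtained by Deville and Revalski [6] in a complete metric setting, where completeness also provides the solutions. Corollary 4.2 needs neither a metric on $X$ nor completeness, and it makes no assertion about the size of $P\setminus E(f)$. The σ-cone supported sets were used earlier by Zajíček [23] and Heisler [11] as exceptional sets for monotone operators. For recent generic principles for supinf problems in completely regular spaces, see [9].
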